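# THE DIMENSION OF THE IRREGULAR BOUNDARY FOR VARIATIONAL PROBLEMS OF SLOW GROWTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $l\in C^2(\mathbb R)$ be even and strictly convex, with $l''$ non-increasing on $[0,\infty)$ and $l'(+\infty)=1$. Suppose that $t-l(t)$ tends to $+\infty$, with upper order of growth $\gamma<1$. Cellina and Staicu proved that $\int_\Omega l(|\nabla v|)\,dx$ has a Lipschitz minimizer whenever $\partial\Omega$ and the boundary datum are of class $C^2$. For every such $l$ and every $n\ge2$ we construct a $C^1$ domain in $\mathbb R^n$ and a smooth datum for which the $W^{1,1}$ minimizer misses the datum on a compact set of Hausdorff dimension
$$n-2+\frac{1-\gamma}{1+\gamma}.$$
We prove that no bounded Lipschitz domain and no Lipschitz datum can give a larger dimension.

*2020 Mathematics Subject Classification.* 49N60, 35J67, 28A78.

## 1. Introduction

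This paper concerns the boundary behaviour of the solution to the problem

$$\text{minimize}\int_\Omega L(\nabla v(x))\,dx\quad\text{on}\quad\phi+W_0^{1,1}(\Omega),\tag{1}$$

where $\Omega\subset\mathbb R^n$, $n\ge 2$. The Lagrangians are those of linear growth in the class of Cellina and Staicu [4]. After a normalization they form the class

$$\mathbb L_1=\big\{L(\xi)=l(|\xi|):\ l\in C^2(\mathbb R)\text{ even and strictly convex},\ l''\text{ non-increasing on }[0,\infty),\ l(0)=0,\ l'(+\infty)=1\big\}.$$

By [4], problem (1) is solvable for all bounded $C^2$ domains and all $C^2$ data exactly when the polar $l^*$ is continuous as an extended-valued map, a condition that goes back to [5]. The solution is then Lipschitz up to the boundary. For $L\in\mathbb L_1$ the condition says that $t-l(t)\to+\infty$. It fails for the area, and it holds for Lagrangians that behave at infinity like $|\xi|-\sqrt{|\xi|}$ or $|\xi|-\log|\xi|$. Beck, Bulíček and Maringová [1] obtained the same characterization for $C^{1,1}$ data and $C^1$ domains with an exterior ball condition, assuming a bound on the oscillation of $l''$ instead of its monotonicity.

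Later results on the attainment of the datum admit more general Lagrangians, but they too rest on curvature. Meyer [12] works on mean convex $C^2$ portions of the boundary, and Bildhauer and Fuchs [2] at points of convexity. The dimension estimates of Fussangel, Gmeineder and Nguyen [8] concern the interior singular set. For graphs of prescribed mean curvature, discontinuities at a reentrant corner are a classical subject [7].

We ask how much of the datum can be lost when the curvature of $\partial\Omega$ is not controlled. For superlinear growth such a question is answered by the Kellogg property: the irregular boundary points form a set of zero capacity (see [10] and its references). We have found no estimate of this kind for the Lagrangians of [4].

The answer is determined by the number
$$\gamma=\limsup_{t\to+\infty}\frac{\log(t-l(t))}{\log t}.$$
For every $L\in\mathbb L_1$ with $t-l(t)\to+\infty$ and $\gamma<1$, the largest Hausdorff dimension of the set of irregular points of a bounded Lipschitz domain is $n-2+\frac{1-\gamma}{1+\gamma}$. It is reached with a single smooth datum, on a domain of class $C^{1,a}$ for all $a<\frac{1-\gamma}{1+\gamma}$.

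For the model $|\xi|-\sqrt{|\xi|}$ of [4] the dimension is $n-\frac53$. For $|\xi|-\log(1+|\xi|)$, solutions with smooth data are Lipschitz on every $C^{1,1}$ domain, by [1]. Our domain is of class $C^{1,a}$ for all $a<1$, and yet the datum is missed on a set of full dimension $n-1$, and the gradient belongs to no $L^p$ with $p>1$.

Both bounds are proved by taking the level sets of a function as the unknown, as in the classical partial hodograph transformation. In these variables one can reparametrize, much as is done for one-dimensional problems in [3]. The irregular points appear as zeros of the distance between two level sets. We estimate this zero set in the spirit of Jiang and Lin [11] and of Dávila and Ponce [6]. Indeed, our exponent is the bound found in [6] for the rupture set of $\Delta v=v^{-\gamma}$ in $n-1$ variables.

## 2. Notation and preliminary results

We write $x=(x',x_n)$, $m=n-1$ and $\mathbb T=\mathbb R^m/\mathbb Z^m$. The Lebesgue measure of $A$ is $|A|$, its characteristic function is $\chi_A$, and $\mathcal H^s$ and $\dim$ are the Hausdorff measure and dimension. The positive constants $c$, $C$ may change from line to line.

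A datum $\phi$ is a bounded Lipschitz function on the whole space, and elements of $\phi+W^{1,1}_0(\Omega)$ are extended by $\phi$ outside $\Omega$. Recall that, for a bounded Lipschitz domain, $W_0^{1,1}(\Omega)$ consists of the $W^{1,1}$ functions on the whole space that vanish a.e. outside $\Omega$.

For $L\in\mathbb L_1$ and $t\ge0$ set
$$h(t)=t-l(t),\qquad H(t)=tl'(t)-l(t)=\int_0^t r\,l''(r)\,dr .$$
Both functions are increasing, $h$ is concave, and $h(t)/t\to0$ as $t\to\infty$. Since $H=h-th'$ and $l''$ is non-increasing,
$$0<\tfrac12t^2l''(t)\le H(t)\le h(t)=t\int_t^\infty\frac{H(r)}{r^2}\,dr\qquad(t>0).\tag{2}$$
As $l^*(1)=\sup h$, the condition of [4] takes the following form.

**Assumption 1.** *$h(t)\to+\infty$ as $t\to+\infty$.*

Under this assumption $\gamma\in[0,1]$, and we set
$$\alpha=\frac{1-\gamma}{1+\gamma}.$$
Every value $\gamma\in[0,1)$ occurs, as is shown by
$$l_\gamma(t)=|t|-\frac{(1+|t|)^\gamma-1}{\gamma}\quad(0<\gamma<1),\qquad l_0(t)=|t|-\log(1+|t|).$$

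Proposition 1 below shows that, under Assumption 1, problem (1) has a unique solution on every bounded Lipschitz domain, for every datum.

**Definition 1.** *A point $x\in\partial\Omega$ is irregular if, for some datum $\phi$, the solution $u$ to (1) satisfies*
$$\operatorname*{ess\,lim\,sup}_{\Omega\ni y\to x}|u(y)-\phi(x)|>0 .$$
*The set of irregular points is denoted by $\Sigma(\Omega)$.*

We can now state the main result.

**Theorem 1.** *Let $n\ge2$ and let $L\in\mathbb L_1$ satisfy Assumption 1.*

*(i) For every bounded Lipschitz domain $\Omega\subset\mathbb R^n$ we have $\mathcal H^{n-1}(\Sigma(\Omega))=0$. Moreover,*
$$\mathcal H^{\,n-2+\frac{1-\beta}{1+\beta}}(\Sigma(\Omega))=0\quad\text{whenever}\quad0<\beta<1\ \text{ and }\ \limsup_{t\to\infty}\frac{h(t)}{t^\beta}>0 .$$
*In particular, $\dim\Sigma(\Omega)\le n-2+\alpha$.*

*(ii) Let $\gamma<1$. There exist a bounded domain $\Omega$, of class $C^{1,a}$ for all $0<a<\alpha$, a compact set $S\subset\partial\Omega$ with $\dim S=n-2+\alpha$, and a datum $\phi\in C^\infty(\mathbb R^n)$ vanishing near $S$, such that the solution $u$ to (1) has the following properties. For every $x\in S$, we have $u\ge\frac12$ a.e. in a half ball centred at $x$ and contained in $\Omega$, so that $S\subset\Sigma(\Omega)$. For every $p>1+\gamma$, $\nabla u\notin L^p(\Omega)$.*

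For $l_\gamma$ with $0<\gamma<1$ one can take $\beta=\gamma$ in (i). Thus the irregular set can have dimension $n-2+\alpha$, but never positive measure in that dimension. When $\gamma=1$ we prove only the upper bound.

Since $\nabla L$ is bounded and continuous, a solution to (1) satisfies the Euler–Lagrange equation with test functions in $W_0^{1,1}(\Omega)$. We shall use comparison in the following form, in $\mathbb R^n$ or in the cylinder $\mathbb T\times\mathbb R$.

**Lemma 1.** *Let $\eta\ge0$ be a compactly supported $W^{1,1}$ function with $\nabla\eta=\nabla u_1-\nabla u_2$ a.e. on $\{\eta>0\}$. If*
$$\int\langle\nabla L(\nabla u_1),\nabla\eta\rangle\,dx\le0\le\int\langle\nabla L(\nabla u_2),\nabla\eta\rangle\,dx,$$
*then $\eta=0$.*

*Proof.* Subtracting, the strict monotonicity of $\nabla L$ gives $\nabla\eta=0$ a.e. □

The theorems of [1, 4] do not cover our domains, so we prove the existence result that we need. The use of translations transversal to a Lipschitz boundary follows Savaré [13].

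**Proposition 1.** *Let $L\in\mathbb L_1$ satisfy Assumption 1, and let $\Omega$ be a bounded Lipschitz domain in $\mathbb R^n$ or in $\mathbb T\times\mathbb R$. For every datum $\phi$, problem (1) has a unique solution $u$. It satisfies $\inf\phi\le u\le\sup\phi$ and, for large $t$,*
$$|\{x\in\Omega:|\nabla u(x)|>t\}|\le\frac{C}{t^3\,l''(t)}.\tag{3}$$

For $l_\gamma$ with $0<\gamma<1$, (3) gives $\nabla u\in L^p(\Omega)$ for all $p<1+\gamma$. Hence, for these Lagrangians, the exponent $1+\gamma$ in Theorem 1 (ii) is sharp as well.

*Proof.* For $0<\delta\le1$ let $u_\delta$ minimize the integral of $L_\delta(\xi)=L(\xi)+\frac\delta2|\xi|^2$ on $\phi+W_0^{1,2}(\Omega)$. In a) and b), $u$ is either $u_\delta$ or, with $\delta=0$, a solution to (1). Truncation gives $\inf\phi\le u\le\sup\phi$, and comparison with $\phi$ gives $\int_\Omega(|\nabla u|+\delta|\nabla u|^2)\le C$.

a) Test the Euler–Lagrange equation with $\zeta^2(u-\phi)$, where $\zeta$ is a cut-off function between $B_\varepsilon(x)$ and $B_{2\varepsilon}(x)$. Young's inequality yields, for every $x$ and for small $\varepsilon\ge\delta$,
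$$\int_{B_\varepsilon(x)}|\nabla u|\le C\varepsilon^{n-1}+C\delta\varepsilon^{n-2}\le C\varepsilon^{n-1}.\tag{4}$$

b) Let $d$ be the distance from the complement of $\Omega$. Let $X$ be a large multiple of a smooth, compactly supported field that points outwards and is uniformly transversal to $\partial\Omega$ [9, Lemma 1.5.1.9]. For small $\varepsilon$ and $|y|\le1$, the map
$$\Phi_y(x)=x+\varepsilon X(x)+\varepsilon y$$
is a diffeomorphism of the whole space, with $D\Phi_y=I+O(\varepsilon)$. It sends $\{d\le\varepsilon\}$ outside $\overline\Omega$. In particular, $\Phi_y(\Omega)\supset\Omega$.

The function
$$v=u\circ\Phi_y+(1-d/\varepsilon)_+(\phi-\phi\circ\Phi_y)$$
is admissible. On $\Omega\cap\{d\le\varepsilon\}$ we have $u\circ\Phi_y=\phi\circ\Phi_y$, so $|\nabla v|\le C$ there. This strip and $\Phi_y(\Omega)\setminus\Omega$ have measure at most $C\varepsilon$. A change of variables therefore gives
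$$\int_\Omega L_\delta(\nabla v)\le\int_\Omega L_\delta(\nabla u)+C\varepsilon,\qquad\int_\Omega\big||\nabla v|-|\nabla u|\circ\Phi_y\big|\le C\varepsilon .$$
By the Euler–Lagrange equation, the first inequality implies
$$\int_\Omega\big[L(\nabla v)-L(\nabla u)-\langle\nabla L(\nabla u),\nabla v-\nabla u\rangle\big]\le C\varepsilon .$$
The integrand is at least $D(|\nabla v|,|\nabla u|)$, where, for $s,t\ge0$,
$$D(s,t)=l(s)-l(t)-l'(t)(s-t)=h'(t)s-h(s)+H(t).$$
The function $D$ is non-negative, and it is convex and $1$-Lipschitz in $s$. Hence
$$\int_\Omega D\big(|\nabla u|\circ\Phi_y,|\nabla u|\big)\,dx\le C\varepsilon .\tag{5}$$

c) Let $\delta_j\to0$ and $u_j=u_{\delta_j}$. We claim that the gradients $\nabla u_j$ are equi-integrable. Otherwise, along a subsequence, there are $T_j\to\infty$ and $\kappa>0$ such that $\mu_j=|\nabla u_j|\chi_{\{|\nabla u_j|>T_j\}}$ satisfies $\int_\Omega\mu_j\ge\kappa$.

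Fix a small $\varepsilon$, and let $\rho_j(x)$ be the mean of $\mu_j(\Phi_y(x))$ over $|y|\le1$. For $s>T_j$ we have $h'(t)s\le D(s,t)+s\,h(T_j)/T_j$. From this, (4), (5) and the inclusion $\Phi_y(\Omega)\supset\Omega$, we obtain, for large $j$,
$$\rho_j\le\frac C\varepsilon,\qquad\int_\Omega\rho_j\ge\frac\kappa2,\qquad\int_\Omega\rho_j\,h'(|\nabla u_j|)\le C_0\varepsilon,$$
with $C$, $C_0$ independent of $\varepsilon$.

Given a large $t$, choose $\varepsilon=\kappa h'(t)/(4C_0)$. The integral of $\rho_j$ over $\Omega\cap\{|\nabla u_j|\le t\}$ is then at most $\kappa/4$, and so
$$\liminf_{j\to\infty}|\{|\nabla u_j|>t\}|\ge c\,\kappa^2h'(t).$$
Integrate in $t$. By Fatou's lemma and Assumption 1, $\int_\Omega|\nabla u_j|\to\infty$, a contradiction.

Thus a subsequence converges weakly in $W^{1,1}$ to some $u\in\phi+W_0^{1,1}(\Omega)$. By lower semicontinuity, $\int_\Omega L(\nabla u)\le\int_\Omega L(\nabla v)$ for all $v\in\phi+C_c^\infty(\Omega)$. By density, $u$ solves (1). Strict convexity gives uniqueness.

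d) Let $\bar s(x)$ be the mean of $|\nabla u|(\Phi_y(x))$ over $|y|\le1$. By (4), $\bar s\le C_1/\varepsilon$. By (5) and Jensen's inequality, $\int_\Omega D(\bar s,|\nabla u|)\le C\varepsilon$. Take $\varepsilon=2C_1/t$. Where $|\nabla u|>t$,
$$D(\bar s,|\nabla u|)=\int_{\bar s}^{|\nabla u|}(r-\bar s)\,l''(r)\,dr\ge\tfrac18t^2l''(t),$$
and (3) follows. □

Next we express the integral in terms of level sets. Fix $M>0$ and set $Q=\mathbb T\times(0,M)$. Let $\mathcal W$ be the set of bounded functions $w(x',z)$ on $Q$ that are non-decreasing in $z$ and Lipschitz in $x'$, uniformly in $z$. Jumps in $z$ are allowed. By $\nabla w$ we mean the gradient in $x'$, and by $w_z$ the pointwise derivative, which exists a.e. The function whose level sets are the graphs of $w(\cdot,z)$ is
$$b_w(x)=\int_0^M\chi_{\{x_n>w(x',z)\}}\,dz .$$

Set $R(q)=\sqrt{1+|q|^2}$, $G(r,v)=v\,l(r/v)$ for $r,v>0$, $G(r,0)=r$, and
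$$\mathcal F(w)=\int_QG(R(\nabla w),w_z)\,dx'dz .$$
The function $G$ is continuous, convex and positively homogeneous of degree one. For $v>0$,
$$G_r=l'(r/v)\in(0,1),\qquad G_v=-H(r/v)<0 .\tag{6}$$

**Proposition 2.** *Let $w\in\mathcal W$ and suppose that $b=b_w$ belongs to $W^{1,1}_{\rm loc}(\mathbb T\times\mathbb R)$. Then $w_z>0$ a.e. and $\int_{\mathbb T\times\mathbb R}L(\nabla b)\,dx=\mathcal F(w)$.*

*Proof.* Set $\Pi(x',z)=(x',w(x',z))$. For a.e. $x'$ the monotone function $b(x',\cdot)$ is absolutely continuous, and for such $x'$ we have $b(\Pi(x',z))=z$ for all $z$.

Apply the divergence theorem to each epigraph and integrate in $z$. This gives
$$\int g\,\nabla b\,dx=\int_Q(g\circ\Pi)\,(-\nabla w,1)\,dx'dz\tag{7}$$
for smooth $g$, and hence for bounded Borel $g$. The last component of (7) says that $\Pi$ carries the Lebesgue measure of $Q$ to $b_{x_n}dx$. Consequently, preimages of null sets under $\Pi$ are null, $b_{x_n}\circ\Pi>0$ a.e., and, by (7) again, $\nabla b=0$ a.e. on $\{b_{x_n}=0\}$.

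Differentiating $b\circ\Pi=z$ in $z$, we find $w_z\,(b_{x_n}\circ\Pi)=1$ a.e. Taking for $g$ in (7) an arbitrary bounded Borel function of $(x',b(x))$, we find $(\nabla b/b_{x_n})\circ\Pi=(-\nabla w,1)$ a.e. Since $L(0)=0$,
$$\int L(\nabla b)\,dx=\int_Q\frac{L(\nabla b)}{b_{x_n}}\circ\Pi\;dx'dz=\mathcal F(w).\qquad\square$$

The last preliminary result is a form of the standard comparison between capacity and Hausdorff measure. As usual, $\mathcal H^s_\rho$ is defined through covers by sets of diameter at most $\rho$.

**Lemma 2.** *Let $1<\sigma<2$, $s=m-2+\sigma$ and $0<r<\frac1{10}$. If $g$ is Lipschitz on $\mathbb T$ and $g=1$ on $E$, then*
$$\mathcal H^s_{10r}(E)\le C(m,\sigma)\,r^\sigma\int_{\mathbb T}\big(|\nabla g|^2+r^{-2}g^2\big)\,dx' .$$

*Proof.* Let $\nu$ be the measure with density $|\nabla g|^2+r^{-2}g^2$, and let $r_k=2^{-k}r$. For $x'\in E$, write $g(x')$ as its mean over $B_r(x')$ plus the sum of the differences of the means over consecutive balls $B_{r_k}(x')$. The Poincaré inequality gives
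$$1\le C\sum_{k\ge0}\big(r_k^{2-m}\nu(B_{r_k}(x'))\big)^{1/2}.$$
Hence $r_k^{2-m}\nu(B_{r_k}(x'))\ge c\,2^{-k\sigma}$ for some $k$, that is, $r_k^s\le Cr^\sigma\nu(B_{r_k}(x'))$. By Vitali's covering lemma we can select disjoint balls of this kind whose fivefold enlargements cover $E$. Summing over them proves the lemma. □

## 3. Proof of Theorem 1

*Proof of the upper bound.* We first study a periodic problem whose solution has Lipschitz graphs as level sets, and estimate the set where these graphs touch the boundary. That solution then serves as a barrier in a general domain. Call a set *negligible* if it is null for $\mathcal H^{n-1}$ and for $\mathcal H^{n-2+\frac{1-\beta}{1+\beta}}$, for every $\beta$ as in (i).

a) Let $f:\mathbb T\to\mathbb R$ be $\Lambda$-Lipschitz, with $\Lambda>0$, let $\theta,M>0$, and set $U=\{f(x')<x_n<f(x')+\theta\}$. Let $b$ be the solution to (1) in $U$ with datum $M\min\{1,(x_n-f(x'))_+/\theta\}$. Then $0\le b\le M$, with $b=0$ below $U$ and $b=M$ above $U$.

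If $y_n\ge\Lambda|y'|$, the function $(b(\cdot-y)-b)_+$ vanishes outside $U\cap(U+y)$. By Lemma 1 it vanishes identically. So, for $0<z<M$, the set of density points of $\{b>z\}$ is mapped into itself by all these translations. It follows that $\{b>z\}$ coincides a.e. with the epigraph of a $\Lambda$-Lipschitz function $w(\cdot,z)$. We have
$$w\in\mathcal W,\qquad f\le w\le f+\theta,\qquad b=b_w\ \text{ a.e.}$$

b) We claim that, if $\tilde w\in\mathcal W$ is $\Lambda$-Lipschitz in $x'$ and $f\le\tilde w\le f+\theta+\varepsilon$, with $\varepsilon>0$, then
$$\mathcal F(w)\le\mathcal F(\tilde w)+C\varepsilon,\tag{8}$$
where $C$ depends only on $\Lambda$, $\theta$ and $M$.

Set $\lambda=\theta/(\theta+2\varepsilon)$ and $\hat w=(1-\lambda)f+\lambda(\tilde w+\varepsilon z/M)$. Then $f\le\hat w\le f+\theta$, and the difference quotients of $\hat w$ in $z$ are at least $\lambda\varepsilon/M$. Hence $b_{\hat w}$ is Lipschitz and agrees with $b$ outside $U$. The minimality of $b$ and Proposition 2 give $\mathcal F(w)\le\mathcal F(\hat w)$. By (6) and homogeneity,
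$$G(R(\nabla\hat w),\hat w_z)\le G(\lambda R(\nabla\tilde w),\lambda\tilde w_z)+C(1-\lambda)\le G(R(\nabla\tilde w),\tilde w_z)+C\varepsilon .$$
This proves (8).

As a first application, take $\tilde w=w+\varepsilon z/M$. From (6) and (8),
$$\int_QH\Big(\frac1{w_z+\varepsilon/M}\Big)\le C,$$
so $H(1/w_z)\in L^1(Q)$ by monotone convergence. Since $w_z>0$ a.e., we conclude that
$$|\{w_z\le1/t\}|=o\big(1/H(t)\big)\quad\text{as }t\to\infty.\tag{9}$$

c) Fix $0<\tau<M/2$; from now on the constants may depend on $\tau$. For $0<z<\tau$ set
$$w_1=w(x',z),\qquad w_2=w(x',z+\tau),\qquad\bar w=\tfrac12(w_1+w_2),\qquad V=w_2-w_1,$$
and let $A_\varepsilon=\{(x',z)\in\mathbb T\times(0,\tau):V<\varepsilon\}$. We claim that
$$\int_{A_\varepsilon}|\nabla V|^2\,dx'dz\le C\varepsilon .\tag{10}$$

The competitor replaces two level sets by their average where they are close to each other. For $0<z<\tau$ define
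$$\tilde w(x',z)=\min\{\bar w,\,w_1+\tfrac\varepsilon2\},\qquad\tilde w(x',z+\tau)=\varepsilon+\max\{\bar w,\,w_2-\tfrac\varepsilon2\}.$$
Set $\tilde w=w+\frac\varepsilon2$ at $z=\tau$, and $\tilde w=w+\varepsilon$ for $z\ge2\tau$. Each piece is non-decreasing in $z$ and $\Lambda$-Lipschitz in $x'$. The difference $\tilde w-w$ lies in $[0,\frac\varepsilon2]$ for $z<\tau$ and in $[\frac\varepsilon2,\varepsilon]$ for $\tau<z<2\tau$. Hence $\tilde w$ is non-decreasing on all of $(0,M)$, and (8) applies.

Almost everywhere on $A_\varepsilon$, the derivatives of both $\tilde w(x',z)$ and $\tilde w(x',z+\tau)$ are those of $\bar w$. Almost everywhere else, the derivatives of $w$ are unchanged. So (8) reads
$$\int_{A_\varepsilon}\Big[G(R(\nabla w_1),w_{1,z})+G(R(\nabla w_2),w_{2,z})-2G(R(\nabla\bar w),\bar w_z)\Big]\le C\varepsilon .$$
The function $R$ is uniformly convex on $\{|q|\le\Lambda\}$, so
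$$\tfrac12\big(R(\nabla w_1)+R(\nabla w_2)\big)\ge R(\nabla\bar w)+c|\nabla V|^2 .$$
By the convexity of $G$ and (6), the integrand above is non-negative, and it is at least $2c\,l'(1)|\nabla V|^2$ where $\bar w_z\le1$.

It remains to consider the part of $A_\varepsilon$ where $\bar w_z>1$. Fix $x'$, and let $z_1<z_2$ belong to the section of $A_\varepsilon$ over $x'$. Since $z_2<z_1+\tau$, we have, omitting $x'$,
$$w(z_2)-w(z_1)\le V(z_1)<\varepsilon,\qquad w(z_2+\tau)-w(z_1+\tau)\le V(z_2)<\varepsilon .$$
Thus the integral of $\bar w_z$ over the section is at most $\varepsilon$, and $|A_\varepsilon\cap\{\bar w_z>1\}|\le\varepsilon$. As $|\nabla V|\le2\Lambda$, (10) follows.

d) We show that the contact set $E_\tau=\{x':w(x',2\tau)=f(x')\}$ is negligible. For large $t$ let $\varepsilon=\tau/(2t)$ and
$$g_t(x')=\frac1\tau\int_0^\tau\Big(1-\frac{V(x',z)}\varepsilon\Big)_+dz .$$
This function is Lipschitz, takes values in $[0,1]$, and equals $1$ on $E_\tau$.

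If $g_t(x')>0$, then $w(x',\cdot)$ increases by less than $\varepsilon$ on some interval of length $\tau$. Hence $w_z(x',\cdot)\le1/t$ on a set of measure at least $\tau/2$. From (9) and (10) we obtain
$$\int_{\mathbb T}g_t^2=o\big(1/H(t)\big),\qquad\int_{\mathbb T}|\nabla g_t|^2\le Ct .$$
The first estimate gives $|E_\tau|=0$.

Now let $\beta$ be as in (i). By (2), $H(t)=o(t^\beta)$ would imply $h(t)=o(t^\beta)$. So $H(t)\ge ct^\beta$ along a sequence $t\to\infty$. Fix $\kappa>0$, and apply Lemma 2 along this sequence with
$$\sigma=\frac2{1+\beta},\qquad s=n-2+\frac{1-\beta}{1+\beta},\qquad r=\kappa\,t^{-(1+\beta)/2}.$$
Then $r^\sigma=\kappa^\sigma/t$ and $r^{-2}\int g_t^2=o(t)$. In the limit, $\mathcal H^s(E_\tau)\le C\kappa^\sigma$, with $C$ independent of $\kappa$. Hence $\mathcal H^s(E_\tau)=0$.

The sets $E_\tau$ increase as $\tau\downarrow0$, so their union is negligible. If $x'$ is not in this union then, for every $z\in(0,M)$, the open set below the graph of $w(\cdot,z)$ contains $(x',f(x'))$. On that open set $b\le z$ a.e. Thus $b$ has essential limit $0$ at every point of the graph of $f$ outside a negligible set.

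e) Let $\Omega$ be a bounded Lipschitz domain. By a rigid motion, bring a given boundary point to the origin in such a way that, for all small $\rho$, $\Omega$ coincides with $\{x_n>f_0(x')\}$ in the cylinder
$$Z=\{|x'|<3\rho,\ |x_n|<10\Lambda_0\rho\}.$$
Here $f_0$ is $\Lambda_0$-Lipschitz, $\Lambda_0\ge1$, and we take $\rho<\frac18$. Set $f=f_0-(|x'|-\rho)_+$ for $|x'|\le3\rho$, and extend $f$ to a Lipschitz function on $\mathbb T$. Let $b$ be as in a), with $\theta=\rho$ and $M$ a positive integer.

The set $N=\{|x'|<2\rho,\ f_0<x_n<f+\theta\}$ is contained in $\Omega\cap U$ and is relatively compact in $Z$. On $(Z\cap\Omega)\setminus N$ we have $b=M$.

Let $u$ solve (1), and take $M\ge2\sup|\phi|$. The function $(u-\sup_Z\phi-b)_+$ vanishes on $Z\setminus N$, so it is a test function for both $u$ and $b$. Lemma 1, applied also to $-u$, gives
$$\inf_Z\phi-b\le u\le\sup_Z\phi+b\quad\text{a.e. in }Z.$$
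By d), it follows that
$$\operatorname*{ess\,lim\,sup}_{\Omega\ni y\to x}|u(y)-\phi(x)|\le\operatorname*{osc}_Z\phi$$
for all $x\in\partial\Omega\cap Z\cap\{|x'|<\rho\}$ outside a negligible set. Taking the union over $M$, we make this set independent of $\phi$.

For each integer $k$, cover $\partial\Omega$ by finitely many such pieces with $\operatorname{diam}Z\le1/k$. The union of the resulting countably many negligible sets contains $\Sigma(\Omega)$.

Finally, every $\beta\in(0,\gamma)$ is admissible in (i). This gives $\dim\Sigma(\Omega)\le n-2+\alpha$ when $\gamma>0$, and for $\gamma=0$ the bound is trivial. □

*Proof of the lower bound.* We choose a profile $\omega$ and build a concave function $f$ that falls below its tangent line by at least $\omega$ at every point of a Cantor set. At each such point we then construct a subsolution whose level sets, for all values up to $\frac12$, pass through the point.

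a) For $v>0$ set
$$\lambda(v)=\log^2\Big(e^2+\frac1v\Big),\qquad P(v)=K\,h\Big(\frac1v\Big)\lambda(v),\qquad K=\frac{96}{l'(1)} .$$
The functions $\lambda$ and $P$ are decreasing, $\lambda\ge4$, and $v\lambda(v)$ is increasing. For every $\beta\in(\gamma,1)$ we have $P(v)\le C_\beta v^{-\beta}$ on $(0,1]$. In particular $P$ is integrable near $0$.

Define $\omega(r)$, for $r\ge0$, by
$$r=\int_0^{\omega(r)}\Big(2\int_0^vP\Big)^{-1/2}dv,$$
and extend it as an even function. Then $\omega\in C^1(\mathbb R)\cap C^2(\mathbb R\setminus\{0\})$, and
$$\omega(0)=\omega'(0)=0,\qquad\omega''=P(\omega).\tag{11}$$
On $(0,\infty)$ the function $\omega''$ is positive and decreasing. So $\omega'$ is increasing and concave there, and $\omega(r)\ge\frac12r^2\omega''(r)$. For small $r$ this gives $\omega''\le C_\beta(r^2\omega'')^{-\beta}$, that is, $\omega''(r)\le C_\beta r^{-2\beta/(1+\beta)}$. Integrating,
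$$\omega'(r)\le C_a\,r^a\qquad\text{for }0\le r\le1\text{ and every }0<a<\alpha.\tag{12}$$

Let $\psi$ be the smooth function with $\psi=0$ for $z\le\frac12$ and $\psi'(z)=\exp\big(-1/(z-\frac12)\big)$ for $z>\frac12$. For $z>\frac12$,
$$\psi''=\psi'\log^2\psi'\le\psi'\lambda(\psi').\tag{13}$$
Fix $r_0>0$ so small that
$$13\,\omega'(r_0)\le1,\qquad10\,r_0\le\psi(\tfrac34).\tag{14}$$

b) Define $r_j$, for $j\ge1$, by
$$\omega'(r_j)=2^{-j}(j+1)^{-2}\,\omega'(r_0).\tag{15}$$
The concavity of $\omega'$ gives $r_{j+1}<r_j/2$ and $2^jr_j\le r_0(j+1)^{-2}$.

Start from $[-\frac{r_0}2,\frac{r_0}2]$ and, at each step, keep the two closed end intervals of length $r_{j+1}$ of every interval of length $r_j$. Generation $j$ consists of $2^j$ intervals. The intersection of all generations is a Cantor set $E$ with $|E|=0$.

We have $j+1\le C\log(1/r_j)$. So (15) and (12), the latter used with an exponent between $a$ and $\alpha$, give
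$$2^{-j}\le C_a\,r_j^a\qquad\text{for every }0<a<\alpha.\tag{16}$$
An interval $J$ with $r_{j+1}\le|J|<r_j$ meets at most two intervals of generation $j$. The natural probability measure on $E$ therefore gives it mass at most $2^{1-j}\le C_a|J|^a$. By the mass distribution principle, $\dim E\ge\alpha$.

c) Let $\varrho(y)=\operatorname{dist}(y,E)$ for $y\in\mathbb R$. If the interior of an interval $J$ does not meet $E$, then $\int_J\omega''(\varrho)\le2\omega'(|J|)$, because $\omega''$ is decreasing. Summing over the gaps of $E$, we see that the integral of $\omega''(\varrho)$ over an interval of generation $j$ is at most
$$\sum_{i\ge j}2^{i-j}\cdot2\omega'(r_i)\le4\cdot2^{-j}\omega'(r_0).$$
We can thus define a concave function $f$, with locally absolutely continuous derivative, by
$$f(0)=f'(0)=0,\qquad f''=-\omega''(\varrho)\ \text{ a.e.}$$
On $[-3r_0,3r_0]$ we have $|f'|\le4\omega'(r_0)+2\omega'(\frac52r_0)\le9\omega'(r_0)$.

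An interval $J$ with $r_{j+1}\le|J|<r_j$ is covered by at most two intervals of generation $j$ and three subintervals of $J$ free of points of $E$. By (12) and (16), $\int_J|f''|\le C_a|J|^a$. So $f$ is locally of class $C^{1,a}$ for all $a<\alpha$.

For $y_0\in E$ let $T_{y_0}(y)=f(y_0)+f'(y_0)(y-y_0)$. Since $\varrho(y)\le|y-y_0|$, we have $f''(y)\le-\omega''(y-y_0)$ a.e., whence
$$f(y)\le T_{y_0}(y)-\omega(y-y_0).\tag{17}$$
Equality holds when $y_0$ is a point of $E$ nearest to $y$.

Let $\Omega_0\subset\{x_n>0\}$ be a smooth convex domain, with closure in $B_{3r_0}(0)$, whose boundary contains the disc $\{|x'|\le2r_0,\ x_n=0\}$. Set
$$\Omega=\{(x',x_n+f(x_1)):x\in\Omega_0\},\qquad\Gamma=\{(x',f(x_1)):|x'|<2r_0\},$$
$$\Gamma_0=\Gamma\cap\{|x'|\le r_0\},\qquad S=\Gamma_0\cap\{x_1\in E\}.$$
The domain $\Omega$ has the required regularity, and $\Gamma$ is relatively open in $\partial\Omega$. The set $S$ is compact. Its projection on $\mathbb R^{n-1}$ contains the product of $E$ with an $(n-2)$-dimensional ball, so $\dim S\ge n-2+\alpha$.

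Choose a smooth datum $\phi$ with $0\le\phi\le1$, $\phi=0$ near $\Gamma_0$, and $\phi=1$ on $\partial\Omega\setminus\Gamma$. Let $u\ge0$ be the solution given by Proposition 1.

d) Fix $y_0\in E$. For $|y|\le3r_0$ and $0\le z\le\frac34$ set
$$W(y,z)=T_{y_0}(y)+\psi(z)-(1-z)\,\omega(y-y_0).$$
In this step $\omega$ and its derivatives are evaluated at $y-y_0$. Write $q=W_y$, $v=W_z=\psi'+\omega$ and $R=\sqrt{1+q^2}$. Since $|y-y_0|\le4r_0$, (14) gives
$$|q|\le1,\qquad|W_{yz}|\le1,\qquad\omega\le v\le1 .$$
By (13) and the monotonicity of $v\lambda(v)$ we also have, for $y\ne y_0$,
$$W_{yy}\le-\tfrac14\omega'',\qquad W_{zz}\le v\lambda(v).$$

Consider the bounded Lipschitz domain
$$O=\{|x'|<3r_0,\ W(x_1,0)<x_n<W(x_1,\tfrac34)\}.$$
For $x\in O$, the equation $x_n=W(x_1,z)$ has exactly one solution $z=u^-(x)$, and $v>0$ there. Indeed, $v\ge\omega>0$ if $x_1\ne y_0$. If $x_1=y_0$, then $x_n>f(y_0)$ forces $z>\frac12$, where $\psi'>0$. By the implicit function theorem, $u^-$ is $C^1$ in $O$ and $C^2$ where $x_1\ne y_0$. Moreover,
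$$\nabla u^-=t\,\nu,\qquad t=\frac Rv\ge1,\qquad\nu=\frac{(-q,0,\dots,0,1)}R .$$

In the variables $(y,z)$ we have $\partial_{x_1}=\partial_y-\frac qv\partial_z$ and $\partial_{x_n}=\frac1v\partial_z$. Hence $\operatorname{div}\nu=-W_{yy}/R^3$, and the derivative in the direction $\nu$ is $-\frac qR\partial_y+t\,\partial_z$. For $x_1\ne y_0$ we obtain
$$\operatorname{div}\nabla L(\nabla u^-)=-l'(t)\frac{W_{yy}}{R^3}+l''(t)\Big(-\frac{q^2W_{yy}}{R^2v}+\frac{2qW_{yz}}{v^2}-\frac{R^2W_{zz}}{v^3}\Big).$$
The first term in the parentheses is non-negative, and $4R^3\le12$. The bounds above give
$$\operatorname{div}\nabla L(\nabla u^-)\ge\frac{l'(1)}{12}\,\omega''-t^2l''(t)\big(1+\lambda(v)\big).$$
Since $t\le2/\omega$, (2) and the concavity of $h$ yield $t^2l''(t)\le4h(1/\omega)$. Also $1+\lambda(v)\le2\lambda(\omega)$. By (11) and the choice of $K$,
$$\operatorname{div}\nabla L(\nabla u^-)\ge\Big(\frac{K\,l'(1)}{12}-8\Big)h\Big(\frac1\omega\Big)\lambda(\omega)=0 .$$

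The field $\nabla L(\nabla u^-)$ is bounded in $O$ and continuous across the hyperplane $x_1=y_0$. Integrating by parts on the two sides of this hyperplane, and then using density, we get
$$\int_O\langle\nabla L(\nabla u^-),\nabla\eta\rangle\,dx\le0\qquad\text{for all }\eta\in W^{1,1}_0(O),\ \eta\ge0.\tag{18}$$

e) By (17) and (14),
$$W(y,0)\ge f(y),\qquad W(y,\tfrac34)\ge f(y)+10r_0 .$$
Hence $\overline\Omega$ lies below the graph of $W(\cdot,\frac34)$. Extend $u^-$ by $0$ to $\{x_n\le W(x_1,0)\}$, so that it is defined on a neighbourhood of $\overline\Omega$.

The extension is locally Lipschitz outside the set $\{x_1=y_0,\ x_n=f(y_0)\}$, which has codimension two. It satisfies $0\le u^-\le\frac34$ and $|\nabla u^-|\le\sqrt2\,u^-_{x_n}$. Integration along vertical lines shows that its gradient is integrable, and so $u^-\in W^{1,1}(\Omega)$.

The trace of $u^-$ vanishes on $\Gamma$ and is smaller than $\phi=1$ on the rest of $\partial\Omega$. Thus $\eta=(u^--u)_+$ belongs to $W_0^{1,1}(\Omega)$. Since $u\ge0$, it vanishes outside $O$, so it also belongs to $W_0^{1,1}(O)$. By (18) and Lemma 1, $u\ge u^-$ a.e. in $\Omega$. As $W(\cdot,\frac12)\le T_{y_0}$, we have proved that, for every $y_0\in E$,
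$$u\ge\tfrac12\quad\text{a.e. in }\Omega\cap\{x_n>T_{y_0}(x_1)\}.\tag{19}$$

Since $T_{y_0}\ge f$, the set in (19) contains a half ball centred at any point of $S$ with first coordinate $y_0$. Hence $S\subset\Sigma(\Omega)$, and part (i) shows that $\dim S$ is exactly $n-2+\alpha$.

f) Let $p>1+\gamma$ and let $j$ be large. Consider the points $x'$ with $|x'|\le r_0$ whose first coordinate lies in an interval of generation $j$, but not in $E$. They form a set of measure at least $c\,2^jr_j$.

For each such $x'$ let $y_0$ be a point of $E$ nearest to $x_1$. Only countably many $y_0$ occur. By (19) and the equality case of (17), for a.e. such $x'$ the absolutely continuous function $u(x',\cdot)$ rises from $0$ to at least $\frac12$ on an interval of length
$$\omega(\varrho(x_1))\le r_j\,\omega'(r_j).$$
Hölder's inequality, (15) and (12) give
$$\int_\Omega|\nabla u|^p\ge c\,2^jr_j\big(r_j\omega'(r_j)\big)^{1-p}\ge\frac{c\,r_j^{2-p}\,\omega'(r_j)^{-p}}{(j+1)^2}\ge\frac{c_a\,r_j^{2-p(1+a)}}{(j+1)^2}.$$
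Since $1+\alpha=2/(1+\gamma)$, we can choose $a<\alpha$ with $p(1+a)>2$. As $r_j\le2^{-j}$, the right-hand side tends to $+\infty$ with $j$. Hence $\nabla u\notin L^p(\Omega)$. □
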